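# When Does Replacement Matter? Near-Tight Pass Complexity of Finite Sums with Bounded Nonconvexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be an average of $n$ functions whose Hessian eigenvalues lie in $[-\ell,L]$, and let those of $f$ be at least $-\sigma$, where $0<\sigma\le\ell\le L$. A *shuffled* method visits each function at most once per pass. We determine, up to logarithmic factors, the dimension-free number of passes needed to find an $\varepsilon$-stationary point for small $\varepsilon$, when each visit may make any dimension-independent number of queries.

There are two thresholds, $\sigma_0=(L\ell/n)^{1/2}$ and $\sigma_1=(L^2\ell/n)^{1/3}$. Below $\sigma_0$, shuffling needs no more visits than sampling with replacement. Between the thresholds, the number of passes is proportional to $\sigma$, so no shuffled method attains the rate of Natasha1. Above $\sigma_1$, it does not depend on $\sigma$.

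Two queries per visit attain these bounds if $\sigma\ge\sigma_1$ or $\ell=O(\sigma+L/n)$, and hence for every $\sigma$ when $\ell=\sigma$. In the remaining cases our matching method is only information-theoretic.

## 1 Introduction

We look for a point with $\|\nabla f(x)\|\le\varepsilon$, where
$$f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad x\in\mathbb R^d,\qquad f(0)-\inf f\le\Delta. \tag{1.1}$$
As in Allen-Zhu [2], we keep track of three curvature parameters $0<\sigma\le\ell\le L$:

- the eigenvalues of each $\nabla^2f_i$ lie in $[-\ell,L]$;
- the eigenvalues of $\nabla^2f$ are at least $-\sigma$.

Section 2 gives the definition without second derivatives. The paper [2] found that the best known rates change form at $\sigma_0=\sqrt{L\ell/n}$, and its Natasha1 methods apply above this value. All methods compared there sample components with replacement, whereas training code usually sweeps through shuffled data. We ask how much of the benefit of bounded nonconvexity survives shuffling.

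### 1.1 Shuffled Methods

A *query* to component $i$ at $x$ returns $f_i(x)$ and $\nabla f_i(x)$. A *visit* is a run of at most $Q$ adaptive queries to one component. A *pass* is a sequence of visits to distinct components. A shuffled method may be randomized, may choose its order adaptively, and has unlimited memory and computation. Random reshuffling, shuffle-once and cyclic methods are all covered, with or without mini-batches.

The *pass complexity* is the least $K$ for which, for some finite $Q$, a $K$-pass method succeeds with probability at least $2/3$ on every instance in every dimension. Thus $Q$ may depend on every parameter except $d$. A complete pass has $n$ visits.

### 1.2 Known Results

With replacement, the following numbers of queries suffice. We omit logarithms, an additive $n$, and the common factor $\Delta/\varepsilon^2$.

- SVRG [3, 18] uses $n^{2/3}L$, and SPIDER [6] uses $\sqrt n\,L$.
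- RepeatSVRG [1, 4], as stated in [2], uses $n\sigma+\sqrt{nL\sigma}+n^{3/4}(L\ell\sigma^2)^{1/4}$.
- Natasha1$^{\rm full}$ [2] uses $n^{2/3}(L\ell\sigma)^{1/3}$ when $\sigma\ge\sigma_0$.

Zhou and Gu [20] proved $\sigma$-dependent lower bounds for linear-span methods, under average smoothness or for $\ell=\sigma$. Peng, Tang and Jia [16] proved that $\sqrt nL$ is optimal for $\sigma=\ell=L$. These bounds count queries and do not distinguish between sampling orders.

Without replacement, the nonconvex guarantees for variance-reduced methods in [12, 13] are $O(L\Delta/\varepsilon^2)$ passes, as for gradient descent. Lower bounds such as [19] concern SGD. The survey [21] lists no nonconvex lower bound specific to reshuffling.

### 1.3 Our New Results

Define
$$\sigma_0=\Big(\frac{L\ell}n\Big)^{1/2}\le\sigma_1=\Big(\frac{L^2\ell}n\Big)^{1/3},\qquad
\rho=\begin{cases}\sqrt{\sigma(\sigma_0+L/n)}&\sigma\le\sigma_0,\\ \sigma&\sigma_0<\sigma<\sigma_1,\\ \sigma_1&\sigma\ge\sigma_1.\end{cases}$$

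> **Main Theorem.** Let $n\ge8$, $0<\sigma\le\ell\le L$ and $\varepsilon^2\le c\,\sigma\Delta$, for a small absolute constant $c$. The pass complexity of (1.1) is
> $$\widetilde\Theta\big(1+\rho\,\Delta/\varepsilon^2\big).$$
> Random reshuffling attains the upper bound. If $\sigma\ge\sigma_1$ or $\ell=O(\sigma+L/n)$, it does so with two queries per visit and $O(1)$ stored vectors.

The tilde hides powers of $\log(nL\Delta/\varepsilon^2)$. The theorem identifies $\sigma_0$ as the point where replacement starts to matter.

- **Below $\sigma_0$, it does not help.** Here $n\rho$ is the repeatSVRG rate, and our lower bound on visits also holds with replacement.
- **Above $\sigma_0$, it helps.** The quantity $n\rho$ exceeds the Natasha1$^{\rm full}$ rate by the factor $\min\{(\sigma/\sigma_0)^{2/3},(L/\sigma)^{1/3}\}$. For $\sigma\ge\sigma_1$, its ratio to the SPIDER rate is $n^{1/6}(\ell/L)^{1/3}$.

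**What we do not prove.** When $\sigma<\sigma_1$ and $\ell\gg\sigma+L/n$, our matching method makes an enormous number of queries per visit, bounded by a function of $n$ alone. It settles the pass complexity. Whether few queries per visit suffice in that region remains open.

### 1.4 Two Special Cases

The table gives the number of visits, in units of $\Delta/\varepsilon^2$, for two settings singled out in [2].

| Setting | Small $\sigma$ | Middle $\sigma$ | Large $\sigma$ | Thresholds |
|---|---|---|---|---|
| $\ell=L$ | $n^{3/4}\sqrt{L\sigma}$ | $n\sigma$ | $n^{2/3}L$ | $L/\sqrt n$ and $L/n^{1/3}$ |
| $\ell=\sigma$ | $\sqrt{nL\sigma}$ | $n\sigma$ | $n^{2/3}(L^2\sigma)^{1/3}$ | $L/n$ and $L/\sqrt n$ |

The first row is the better of SVRG and repeatSVRG, which is the curve that Natasha1 improved. The entire improvement therefore needs replacement. The second row is attained with two queries per visit throughout.

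### 1.5 Our Techniques

**Lower bound above $\sigma_0$.** A direction estimated from noisy gradients carries a faint trace of the components used to estimate it. We build a function that magnifies this trace, and we give the next descent direction only to components that appear in it. The method has already used those components, so it must wait for the next pass.

The main tool is a *magnifier*. This is a smooth function with a constant optimality gap, and all its approximate stationary points encode its input at polynomially finer resolution. It contains no secret, so querying it cannot help to erase the trace.

We borrow weak hiding of a direction from [16], gates and clipping from [5], and random Fourier features from [17]. The plan resembles fingerprinting attacks in adaptive data analysis [8].

**Upper bound below $\sigma_1$.** The average of the unvisited components can be nonconvex even when the full average is strongly convex. This obstructs the usual stability argument. We instead study the projection of the minimizer onto a subspace that grows monotonically with the visited sequence. By Pythagoras' theorem, the squared effect of deleting one visit equals the progress made by one visit, in expectation. So a run that makes little progress cannot be overfitting.

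## 2 Preliminaries

Norms are Euclidean, $B_r$ is the closed ball of radius $r$ about $0$, and $P_{\mathcal K}$ is the orthogonal projection onto $\mathcal K$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

A differentiable function $g$ is **$(L,\ell)$-smooth** if
$$-\tfrac\ell2\|x-y\|^2\le g(x)-g(y)-\langle\nabla g(y),x-y\rangle\le\tfrac L2\|x-y\|^2 .$$
It is **$\ell$-nonconvex** if the left inequality holds, and **$L$-smooth** if it is $(L,L)$-smooth. In (1.1), each $f_i$ is $(L,\ell)$-smooth and $f$ is $\sigma$-nonconvex.

**Fact 2.1.** *Let each $g_i$ be $(L,\ell)$-smooth with $\ell\le L$. Then*
$$\|\nabla g_i(x)-\nabla g_i(y)\|^2\le(L-\ell)\langle\nabla g_i(x)-\nabla g_i(y),x-y\rangle+L\ell\|x-y\|^2. \tag{2.1}$$
*If their average $g$ is convex, then*
$$\mathbb E_i\|\nabla g_i(x)-\nabla g_i(y)\|^2\le8L\big(g(x)-g(y)-\langle\nabla g(y),x-y\rangle\big)+6L\ell\|x-y\|^2. \tag{2.2}$$

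Both follow from the standard co-coercivity inequalities for the convex, $(L+\ell)$-smooth function $g_i+\frac\ell2\|\cdot\|^2$. Inequality (2.2) is Lemma 7.1 of [2], up to constants.

**Fact 2.2.** *Suppose a Haar orthogonal matrix $U$ on $\mathbb R^D$ is accessed adaptively through products $Ux$ and $U^\top y$. Let $\mathcal K$ be the span of the vectors $x$ and $U^\top y$ so far. If a vector $\theta\in B_1$ and a subspace $\mathcal W$ are determined by the history, then, given the history,*
$$\mathbb E\|P_{\mathcal W}UP_{\mathcal K^\perp}\theta\|^2\le\frac{\dim\mathcal W}{D-\dim\mathcal K}.$$

Indeed, by invariance and induction on the products, $U$ remains a uniform isometry from $\mathcal K^\perp$ onto $(U\mathcal K)^\perp$.

**Rescaling.** Replace each $f_i(x)$ by $\lambda\beta^{-2}f_i(\beta x)$, with $\beta=\lambda\varepsilon_0/\varepsilon$. This multiplies curvatures by $\lambda$ and the gap by $\varepsilon^2/(\lambda\varepsilon_0^2)$. It turns $\varepsilon_0$-stationary points into $\varepsilon$-stationary points.

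### 2.1 The RepeatSVRG Reduction

We say that a procedure *halves* $g$ if, from any $\widetilde x$, it returns $x$ with
$$\mathbb Eg(x)-\min g\le\tfrac12\big(g(\widetilde x)-\min g\big).$$

We use the accelerated proximal point theorem of Frostig et al. [7]; see also [10]. Let $F$ be $\sigma$-strongly convex and let $\mu\ge\sigma$. Suppose an oracle, started at any $z$, multiplies the expected optimality gap of $F+\mu\|\cdot-z\|^2$ by at most $c(\sigma/\mu)^{3/2}$. Then $O(\sqrt{\mu/\sigma}\log(2/\delta))$ oracle calls multiply the expected gap of $F$ by at most $\delta$.

The next lemma is the reduction behind repeatSVRG [1, 2, 4].

**Lemma 2.3.** *Let $\sigma\le\mu\le CL$ and $\varepsilon^2\le\sigma\Delta$. Suppose $O(1)$ passes halve every function of the form $f+\sigma\|\cdot-\widehat x\|^2+\mu\|\cdot-z\|^2$. Then $\widetilde O(\sqrt{\sigma\mu}\,\Delta/\varepsilon^2)$ passes solve (1.1).*

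*Proof.* Let $F_k=f+\sigma\|\cdot-x_k\|^2$ and $\Gamma_k=F_k(x_k)-\min F_k$. In $\widetilde O(\sqrt{\mu/\sigma})$ passes we obtain $x_{k+1}$ with $\mathbb EF_k(x_{k+1})-\min F_k\le\sigma\Gamma_k/(3L)$. Since $F_k$ is $3L$-smooth, conditionally on $x_k$ we have
$$\mathbb E\|\nabla f(x_{k+1})\|^2\le4\sigma\Gamma_k+8\sigma^2\mathbb E\|x_{k+1}-x_k\|^2\le8\sigma\big(f(x_k)-\mathbb Ef(x_{k+1})\big).$$
Sum over $\lceil24\sigma\Delta/\varepsilon^2\rceil$ rounds, output a uniformly random $x_{k+1}$, and apply Markov's inequality. ∎

## 3 Our Algorithms

Every pass uses a fresh uniform permutation $\pi$.

**Algorithm 1 (one epoch from $x_0$, for $\sigma\ge\sigma_1$).** This uses the estimator and stopping rule of SARAH+ [15], with the normalized steps of SPIDER [6].

1. Use one pass to compute $v_0=\nabla f(x_0)$. Put $G=\|v_0\|$, $s=\lceil n\sigma_1/L\rceil$, $c_*=2^{-13}$ and $\delta=c_*G/(\sigma_1s)$.
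2. In a second pass, for $t=1,\dots,s$, stop if $\|v_{t-1}\|\le G/4$. Otherwise set
$$x_t=x_{t-1}-\delta\frac{v_{t-1}}{\|v_{t-1}\|},\qquad v_t=v_{t-1}+\nabla f_{\pi_t}(x_t)-\nabla f_{\pi_t}(x_{t-1}).$$
3. Return the last iterate $x^+$.

The other two algorithms halve a $\mu$-strongly convex average $g$ of $L$-smooth functions $g_i$. We translate so that the starting point is $0$, and write $m=\lceil n/2\rceil$.

**Algorithm 2 (SVRG [9] on half a permutation).**

1. Use one pass to compute $\nabla g(0)$. Put $x_1=0$ and $\eta=1/(140L)$.
2. For $t=1,\dots,m$, set $x_{t+1}=x_t-\eta\big(\nabla g_{\pi_t}(x_t)-\nabla g_{\pi_t}(0)+\nabla g(0)\big)$.
3. Return the average of $x_1,\dots,x_m$.

**Algorithm 3 (span closure).**

1. Use one pass to compute $\mathcal G=\{\nabla g_i(0):i\in[n]\}$. Put $G=\|\nabla g(0)\|$ and $\zeta=\mu G/(200L^2)$. If $G=0$, return $0$.
2. In a second pass, on visiting $i$, add $\{\nabla g_i(x):x\in\mathcal N(\mathcal G)\}$ to $\mathcal G$.
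3. In a third pass, evaluate $g$ on $\mathcal N(\mathcal G)$ and return the best point.

Here $\mathcal N(\mathcal G)$ is the union, over all $\mathcal G'\subseteq\mathcal G$, of a $\zeta$-net of $B_{G/\mu}\cap\operatorname{span}\mathcal G'$ chosen by a fixed rule. Thus $\mathcal N(\mathcal G)$ is monotone in $\mathcal G$, and its size is bounded in terms of $|\mathcal G|$ and $L/\mu$.

## 4 Upper Bounds: Analysis for One Epoch

### 4.1 Large Nonconvexity

**Lemma 4.1.** *Suppose $\sigma_1\le\ell$. With probability at least $1/2$, Algorithm 1 returns a point with $f(x^+)\le f(x_0)$ and*
$$\|\nabla f(x^+)\|\le G/2\qquad\text{or}\qquad f(x^+)\le f(x_0)-c_*G^2/(8\sigma_1).$$

*Proof.* Since $n\sigma_1/L=L\ell/\sigma_1^2$, we have $s\le n$, $L\delta\le c_*G$ and $L\ell\delta^2s\le c_*^2G^2$.

Write $y_t=v_t-v_{t-1}$ and $u_t=v_{t-1}/\|v_{t-1}\|$. At an executed step, $\|v_{t-1}\|>G/4$, so
$$\|v_t\|\le\|v_{t-1}\|+\langle y_t,u_t\rangle+2\|y_t\|^2/G .$$
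By (2.1), $\|y_t\|^2\le-(L-\ell)\delta\langle y_t,u_t\rangle+L\ell\delta^2$. Combining these and summing over executed steps gives
$$\sum_t\|y_t\|^2\le c_*G^2+2c_*\sum_t\|y_t\|^2+c_*^2G^2 .$$
Hence $\sum_t\|y_t\|^2\le4c_*G^2$ on every sample path.

The error $v_t-\nabla f(x_t)$ is a martingale plus accumulated bias. The martingale has second moment at most $4c_*G^2$. By the maximal inequality, it stays below $G/32$ with probability at least $1/2$.

The bias of one step is the difference between the mean gradient increment over unvisited components and over all components. Its norm is at most $2L\delta(s-1)/n\le2\sigma_1\delta$. The total bias is therefore at most $2c_*G\le G/32$.

When the error stays below $G/16$, each step lowers $f$ by at least $\delta(G/4-G/16)-L\delta^2/2\ge\delta G/8$. An early stop gives the first alternative, and $s$ steps give the second. ∎

For the rest of this section, $x^*$ minimizes $g$ and $\Gamma=g(0)-g(x^*)$. Thus $\|x^*\|^2\le2\Gamma/\mu$.

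### 4.2 Convex Components

The next proof uses the swap coupling of Nagaraj, Jain and Netrapalli [14]. See [11] for related bounds on reshuffled SGD.

**Lemma 4.2.** *If each $g_i$ is convex and $n\ge1400L/\mu$, then Algorithm 2 halves $g$.*

*Proof.* Let $h_i(x)=g_i(x)-\langle\nabla g_i(0)-\nabla g(0),x\rangle$. These functions average to $g$, and step $t$ is a gradient step on $h_{\pi_t}$. Put
$$a_t=\mathbb E\|\nabla h_{\pi_t}(x_t)\|^2,\qquad E_t=\mathbb Eg(x_t)-g(x^*).$$
At least $n/2$ components are unvisited at each step. So $a_t$ is at most twice the usual SVRG bound, namely $a_t\le8L(E_t+\Gamma)$. Convexity gives
$$\sum_{t\le m}\big(\mathbb Eh_{\pi_t}(x_t)-g(x^*)\big)\le\frac{\Gamma}{\mu\eta}+\frac\eta2\sum_{t\le m}a_t. \tag{4.1}$$

For $u\ge t$, we have $\mathbb Eh_{\pi_u}(x_t)=\mathbb Eh_{\pi_t}(x_t)$. For $u<t$, let $x_t'$ be the iterate obtained after swapping positions $u$ and $t$ of $\pi$. Gradient steps on the $h_i$ are nonexpansive, so $\mathbb E\|x'_t-x_t\|^2\le4\eta^2a_u$. Smoothness and Young's inequality yield
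$$\mathbb Eh_{\pi_u}(x_t)=\mathbb Eh_{\pi_t}(x'_t)\le\mathbb Eh_{\pi_t}(x_t)+\eta a_t+2\eta a_u .$$
Average over $u\in[n]$, sum over $t$, and use (4.1):
$$\sum_tE_t\le\frac{\Gamma}{\mu\eta}+\frac72\eta\sum_ta_t\le\frac{140L}{\mu}\Gamma+\frac15\sum_t(E_t+\Gamma).$$
Hence $\frac1m\sum_tE_t\le\Gamma/2$. ∎

### 4.3 Nonconvex Components

**Lemma 4.3.** *Let each $g_i$ be $(L,\ell)$-smooth, with $\mu\le\ell\le L$. If $n\ge CL\ell/\mu^2$ for a sufficiently large $C$, then Algorithm 3 halves $g$.*

*Proof.* **Projections.** For a sequence $S$ of distinct indices, let $\mathcal G(S)$ be the set that step 2 would produce by visiting $S$. Let $x_S$ be the projection of $x^*$ onto $\operatorname{span}\mathcal G(S)$, and put $d_S=x_S-x^*$.

If $S'$ is a subsequence of $S$, monotonicity of $\mathcal N$ gives $\mathcal G(S')\subseteq\mathcal G(S)$. Therefore
$$\|x_S-x_{S'}\|^2=\|d_{S'}\|^2-\|d_S\|^2. \tag{4.2}$$
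Also $\|x_S\|$ and $\|d_S\|$ are at most $\|x^*\|\le G/\mu$, and $\Gamma\ge G^2/(2L)$.

**Test functions.** Put $B=L\ell/\mu$ and $\alpha=\mu/(2\ell)$. Define
$$\varphi_i(x)=g_i(x)-\langle\nabla g_i(0),x\rangle,\qquad h_i(x)=\frac{\varphi_i(x)-\varphi_i\big(x-\alpha(x-x^*)\big)}\alpha .$$
The upper curvature of $h_i$ is at most $4B$. Write $y=x_S-\alpha d_S$. Since $d_S$ is orthogonal to every $\nabla g_i(0)$,
$$H(S):=\mathbb E_ih_i(x_S)=\frac{g(x_S)-g(y)}\alpha\ge g(x_S)-g(x^*)\ge\frac\mu2\|d_S\|^2. \tag{4.3}$$

Apply (2.2) to the pairs $(x_S,x^*)$, $(0,x^*)$ and $(x_S,y)$. For the last pair, $\langle\nabla g(y),x_S-y\rangle\ge0$, so the right side is at most $28\alpha^2BH(S)$. We also have
$$\nabla h_i(x_S)=\nabla\varphi_i(x_S)+\tfrac{1-\alpha}\alpha\big(\nabla g_i(x_S)-\nabla g_i(y)\big).$$
It follows that
$$\mathbb E_i\|\nabla\varphi_i(x_S)\|^2+\mathbb E_i\|\nabla h_i(x_S)\|^2\le CB\big(H(S)+\Gamma\big). \tag{4.4}$$
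If $|S|\le n/2$, averaging only over $i\notin S$ at most doubles this bound.

Let $S_t=(\pi_1,\dots,\pi_t)$, $H_t=\mathbb EH(S_t)$ and $b_t=\mathbb E\|d_{S_t}\|^2-\mathbb E\|d_{S_{t+1}}\|^2$. Fix $0\le t<m$.

**An unvisited component.** Let $S=S_t$, $i=\pi_{t+1}$ and $S^+=S_{t+1}$. Some query $x'$ to $i$ lies within $\zeta$ of $x_S$, and $\nabla\varphi_i(x')$ is orthogonal to $d_{S^+}$. Hence
$$\begin{aligned}h_i(x_S)&\le\langle\nabla\varphi_i(x_S),d_S\rangle+\tfrac{\ell\alpha}2\|d_S\|^2\\&\le\|\nabla\varphi_i(x_S)\|\,\|x_S-x_{S^+}\|+L\zeta G/\mu+\tfrac12H(S).\end{aligned}$$
Here $L\zeta G/\mu\le\Gamma/100$. By (4.2), (4.4) and Young's inequality,
$$\mathbb Eh_{\pi_{t+1}}(x_{S_t})\le0.51H_t+0.02\Gamma+CBb_t. \tag{4.5}$$

**A visited component.** Let $i$ be a uniform entry of $S_{t+1}$, and delete it to obtain $S'$. The pair $(S',i)$ has the same law as $(S_t,\pi_{t+1})$. By (4.2), $\mathbb E\|x_{S_{t+1}}-x_{S'}\|^2=b_t$. Expand $h_i$ about $x_{S'}$, and use its curvature bound, (4.4) and (4.5). This gives
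$$\mathbb Eh_i(x_{S_{t+1}})\le Z_t:=0.52H_t+0.03\Gamma+CBb_t .$$

**Summation.** The two cases give $H_t\le\frac tnZ_{t-1}+(1-\frac tn)Z_t$. Therefore
$$\sum_{t<m}H_t\le\Big(1+\frac1n\Big)\sum_{t<m}Z_t .$$
Since $\sum_tb_t\le2\Gamma/\mu$ and $n\ge CB/\mu$, we obtain $\frac1m\sum_{t<m}H_t\le\Gamma/5$.

The final net contains a point within $\zeta$ of each $x_{S_t}$. By smoothness and (4.3), its gap is at most $2H(S_t)+L\zeta^2$. The best net point thus has expected gap at most $\Gamma/2$. ∎

## 5 Upper Bounds: Final Theorem

> **Theorem 1.** Let $\varepsilon^2\le\sigma\Delta$. Under random reshuffling, (1.1) can be solved in
>
> (a) $\widetilde O(1+\sigma_1\Delta/\varepsilon^2)$ passes with two queries per visit, provided $\sigma_1\le\ell$;
>
> (b) $\widetilde O\big(\sqrt{\sigma(\ell+L/n)}\,\Delta/\varepsilon^2\big)$ passes with two queries per visit;
>
> (c) $\widetilde O\big(\sqrt{\sigma(\sigma+\sigma_0+L/n)}\,\Delta/\varepsilon^2\big)$ passes, with the queries per visit bounded by a function of $n$.
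>
> The methods in (a) and (b) store $O(1)$ vectors.

*Proof.* For (a), repeat Algorithm 1 until $G\le\varepsilon$. After each epoch, use one pass to test the conclusion of Lemma 4.1, and discard $x^+$ if the test fails.

At most $O(\sigma_1\Delta/\varepsilon^2)$ accepted epochs satisfy the second alternative. Accepted points have gradient norm at most $\sqrt{2L\Delta}$, so only $O(\log(2L\Delta/\varepsilon^2))$ consecutive accepted epochs can satisfy the first. Each epoch is accepted with probability at least $1/2$. Markov's inequality then gives a fixed budget.

For (b) and (c), apply Lemma 2.3. The regularized components are $(L+4\mu,\max\{\ell,\mu\})$-smooth, and their average is $\mu$-strongly convex.

- For (b), take $\mu=\ell+CL/n$. The components are then convex, and Lemma 4.2 applies.
- For (c), take $\mu=\sigma+C(\sigma_0+L/n)$. Then Lemma 4.3 applies.

Both applications require $n$ to exceed an absolute constant. For smaller $n$, the condition number is $O(1)$, so $O(1)$ full gradient steps halve the function. ∎

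## 6 Lower Bound for Shuffling: The Magnifier

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Let $\Pi_r$ be a smooth radial clipping map. It is 1-Lipschitz, is the identity on $B_r$, takes values in $B_{2r}$, and satisfies $\|D^2\Pi_r\|\le C/r$.

Call a map *tame* if its first two derivatives are bounded in operator norm by an absolute constant.

### 6.1 Coiling a Large Ball into the Unit Sphere

**Lemma 6.1.** *Let $D,m\ge1$ and $0<\nu\le c_0:=10^{-5}$. There is a tame map $\phi$ from $\mathbb R^D$ to a unit sphere of dimension $\mathrm{poly}(D,m,1/\nu)$ such that*
$$\langle\phi(y),\phi(y')\rangle\le e^{-\|y-y'\|^2/2}+\nu\qquad(y,y'\in B_{8m}). \tag{6.1}$$
*On $\mathcal U=\{z:\operatorname{dist}(z,\phi(B_{7m}))<c_0\}$ there is a tame map $\phi^-$ with $\phi^-(\phi(y))=y$ for $y\in B_{7m}$.*

*Proof.* For independent standard Gaussian vectors $\omega_j$, set
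$$\phi(y)=M^{-1/2}\big(\cos\langle\omega_j,y\rangle,\ \sin\langle\omega_j,y\rangle\big)_{j\le M}.$$
For polynomially large $M$, there is a choice satisfying (6.1) and, for all unit $v$,
$$\frac1M\sum_j\langle\omega_j,v\rangle^2\ge\frac34,\qquad\frac1M\sum_j\langle\omega_j,v\rangle^6\le16.$$
To see this, apply Chebyshev's inequality to the entries of the two moment tensors, and Hoeffding's inequality on a net of the differences $y-y'$.

We have $\|D^k\phi(y)[v,\dots,v]\|^2=\frac1M\sum_j\langle\omega_j,v\rangle^{2k}$. So the first three directional derivatives are bounded by $2$, $3$ and $4$.

Suppose $\|z-\phi(y_0)\|<c_0$ with $y_0\in B_{7m}$, and maximize $\langle z,\phi(y)\rangle$ over $B_{8m}$. By (6.1), every point at distance at least $1/100$ from $y_0$ is worse than $y_0$. Within that distance, for unit $v$,
$$\langle z,D^2\phi(y)[v,v]\rangle=-\|D\phi(y)v\|^2+\langle z-\phi(y),D^2\phi(y)[v,v]\rangle\le-\tfrac12 .$$
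The maximizer is therefore unique and interior. Call it $\phi^-(z)$. Differentiating $D\phi(y)^\top z=0$ twice, by the implicit function theorem, shows that $\phi^-$ is tame. ∎

### 6.2 Forcing Stationary Points onto the Coil

**Lemma 6.2.** *Let $m=2^R$ with $R\ge1$ an integer. There is an $O(R)$-smooth function $\Phi(y,t,z_0,\dots,z_R)\ge-2$, with $t\in\mathbb R$ and $\Phi(0)\le0$, such that:*

1. $\|\nabla_y\Phi\|\le C+2\|\nabla_{z_0}\Phi\|$.
2. *If $\|y\|\le3$ and $\|\nabla_{(t,z)}\Phi\|\le c/R$, then some $y'$ satisfies $\|y'-y\|\le\frac14$ and $\|z_R-\phi(my')\|\le\frac1{10}$.*

*Proof.* **Scores.** On $\mathcal U$, define
$$u(z)=\Big(1-\chi\Big(\frac{4\|z-\phi(\phi^-(z))\|^2}{c_0^2}\Big)\Big)\Big(1-\chi\Big(\frac{\|\phi^-(z)\|^2}{36m^2}\Big)\Big).$$
It has compact support in $\mathcal U$ and equals $1$ on $\phi(B_{4m})$. The following maps, extended by zero outside $\mathcal U$, are therefore tame:
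$$S(z)=\chi(2u(z))\,\phi(2\phi^-(z)),$$
$$s_r(y,z)=\chi(u(z))\big(1-\chi(16\|y-2^{-r}\phi^-(z)\|^2)\big).$$
The map $S$ doubles the magnification. The score $s_r$ tests whether $z$ encodes a point near $y$ at magnification $2^r$. For $\|y\|\le3$ and $r<R$,
$$s_0(y,\phi(y))=1,\qquad s_{r+1}(y,S(z))\ge s_r(y,z). \tag{6.2}$$
Indeed, if $s_r(y,z)>0$, then $u(z)>\frac12$ and $2\phi^-(z)\in B_{4m}$. So $u(S(z))=1$ and $\phi^-(S(z))=2\phi^-(z)$.

**Definition of $\Phi$.** Abbreviate $s_r=s_r(y,z_r)$ and put $s_{-1}=1$. Define targets $v_0=\phi(y)$ and $v_r=S(z_{r-1})$, all of norm at most $1$. Let
$$P=3R+4,\qquad\delta=\frac1{2P},\qquad\alpha_r(t)=\chi(t-3r)-\chi(t-3r-2).$$
Let $h(v)=\int_0^v\min\{w_+,1\}\,dw$, and take $M=C/\delta$ with $C$ large. For $t\in[0,P]$, set
$$\mathsf S=1+\sum_{r=0}^R\chi(t-3r-1)(s_r-s_{r-1})+\chi(t-3R-3)\big(\tfrac12-s_R\big),$$
$$\Phi=-\delta t-\mathsf S+M\sum_{r=0}^Rh\big(\|z_r-\alpha_rv_r\|-1+\alpha_r\big).$$
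We call the last summands *bonds*. Values and gradients agree at $t=0$ and $t=P$, so we extend $\Phi$ periodically in $t$.

At any time, $\mathsf S$ is a convex combination of two consecutive members of $1,s_0,\dots,s_R,\frac12$, and at most one $\alpha_r$ is nonzero. The function $(e,w)\mapsto h(\|e\|-w)$ has a bounded, Lipschitz gradient on $w\ge0$. These observations give the smoothness and value bounds.

**Property 1.** Only $\mathsf S$ and bond $0$ depend on $y$, the latter only when $\alpha_0>0$. In that case $\alpha_1=0$, so the $z_0$-gradient of bond $0$ has norm at most $C+\|\nabla_{z_0}\Phi\|$. Its $y$-gradient is at most twice as large.

**Property 2.** The following three cases each give $\partial_t\Phi\le-\delta/2$, contradicting the hypothesis.

- If $t\in[3r,3r+1]$, then $z_r$ occurs only in bond $r$. Hence $\partial_t\Phi\le-\delta+C\|\nabla_{z_r}\Phi\|$.
- If $t\in[3r+1,3r+2]$, then $\alpha_r=1$. The small $z_r$-gradient forces $Mh'(\|z_r-v_r\|)\le C$, so $\|z_r-v_r\|\le C/M$. By (6.2), $s_r\ge s_{r-1}-C/M$. Hence $\partial_t\Phi\le-\delta+C/M$.
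- If $t\in[3r+2,3r+3]$, then $\alpha_r$ is nonincreasing in $t$. Bond $r$ is nondecreasing in $\alpha_r$, because $\|v_r\|\le1$. Hence $\partial_t\Phi\le-\delta$.

So $t$ lies in the last unit interval, where $\partial_t\Phi=-\delta-\chi'(t-3R-3)(\frac12-s_R)$. This forces $s_R>\frac12$. The point $y'=\phi^-(z_R)/m$ then has both required properties. ∎

## 7 Lower Bound for Shuffling: Final Theorem

Fix $n\ge8$ and reals $1\le b\le a$ with $a^2b=n$. Up to a logarithmic factor, $a$ and $b$ will be the upper and lower curvatures of the components.

### 7.1 The Instance

Put $p=\sqrt{ab}$ and $n'=\lceil n/2\rceil$, so that $1\le p^2\le n'$. Components $i\le n'$ are *holders*, and the others are *relays*. For large $D$, let
$$Y=\{c\in\mathbb R^{\{0,\dots,D\}}:\ p\,c_0=c_1+\dots+c_{n'}\}.$$
Let $J:\mathbb R^D\to Y$ be a uniformly random linear isometry. Writing $\mathbf e_j$ for coordinate vectors, define *tokens* $\tau_i$, *probes* $\psi_i$, and the mean token:
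$$\tau_i=J^\top(\mathbf e_0+p\,\mathbf e_i),\qquad\psi_i=J^\top\mathbf e_i,\qquad\theta=\frac1{n'}\sum_{i\le n'}\tau_i .$$
Since $\mathbf e_0+p\mathbf e_i\in Y$, we have $\langle\psi_i,\tau_j\rangle=0$ for $i\ne j$. Moreover,
$$\|\psi_i\|\le1,\qquad\|\theta\|^2\le2,\qquad\frac1{n'}\sum_i\tau_i\tau_i^\top\preceq2I. \tag{7.1}$$

Every estimate of $\theta$ is detected by many probes.

**Fact 7.1.** *If $\|v-\theta\|\le\frac12$, then $\langle\psi_i,v\rangle\ge\frac1{4n}$ for at least $p^2/64$ holders.*

*Proof.* Let $c=Jv$. Then $c_i=\langle\psi_i,v\rangle$, $\|c\|\le2$, and $\sum_{i=1}^{n'}c_i=pc_0\ge p/2$. Entries below $1/(4n)$ contribute at most $p/4$. Apply Cauchy–Schwarz to the others. ∎

**Stages.** The instance has $K$ stages. Stage $k$ has its own variables $x,y,t,z_0,\dots,z_R$ and $w_{k+1}$. It also has its own isometry $J$, Haar orthogonal matrix $V$, and uniform unit vector $e_{k+1}\in\mathbb R^D$. All these random objects are independent. We omit the stage index where possible.

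Let $A$ be a large absolute constant. Put $\bar r=A^4n$ and $\nu=1/(100\bar r^2)$. Choose $m=2^R\ge12n\sqrt{\ln(1/\nu)}$ with $R=O(\log n)$, and fix $\phi$ and $\Phi$ from Section 6. Define gate readings
$$\xi_1=1,\qquad\xi_k=\langle e_k,\Pi_{\bar r}(w_k)\rangle\quad(k\ge2).$$

**Token terms.** Let $H(v)=\int_0^v\chi(2w)\,dw$ and $\gamma=\chi(\xi_k)\big(1-\chi(\|x\|^2/18)\big)$. Define
$$T_i=Ab\Big[H\Big(\gamma-\frac{\langle\tau_i,\Pi_{\bar r}(x)\rangle}{Ab}\Big)-H(\gamma)\Big].$$

**Locks.** Let $Y_i=\{y'\in B_2:\langle V\psi_i,y'\rangle\ge\frac1{4n}\}$, and define
$$\lambda_i(z,\xi)=\max\Big\{0,\ \sup_{y'\in Y_i}\langle z,\phi(my')\rangle-\frac12-\frac\xi{10}\Big\}.$$
Let $\Lambda_i(q)=\min_{q'}\{\lambda_i(q')+5\|q-q'\|^2\}$ be its Moreau envelope. It is convex and 10-smooth, and $0\le\Lambda_i\le\lambda_i$.

The gradient of $\Lambda_i$ is a subgradient of $\lambda_i$ at a point within distance $0.11$. Such subgradients are convex combinations of $0$ and vectors $(\phi(my'),-\frac1{10})$, and $0$ has no weight where $\lambda_i>0$. Consequently,
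$$\|\nabla_z\Lambda_i\|\le-10\,\partial_\xi\Lambda_i,\qquad\text{and}\qquad\lambda_i\ge0.3\ \Longrightarrow\ \partial_\xi\Lambda_i=-\tfrac1{10}. \tag{7.2}$$

**Components.** Stage $k$ contributes the following to every component:
$$A^2\big(\tfrac12\|x\|^2+A(\|x\|-2)_+^2\big)+\tfrac A2\|y\|^2+\Phi(y,t,z)-A^3\chi(\xi_k)+\tfrac12(\|w_{k+1}\|-2)_+^2 .$$
In addition, it contributes
$$\frac{n}{n'}A^2T_i+a\,\Lambda_i\big(\Pi_{\bar r}(z_R),\xi_{k+1}\big)\quad\text{to holder }i,$$
$$-\frac{n}{n-n'}A\,\langle V\Pi_3(x),\Pi_3(y)\rangle\quad\text{to each relay}.$$
The function $f_i$ is the sum of its contributions over all stages.

To activate the lock of holder $i$, a method must collect $\tau_i$, take it to a relay to apply $V$, and then return to $i$. Lemma 7.4 makes this precise.

### 7.2 Curvature and Stationary Points

**Lemma 7.2.** *Each $f_i$ is $(CRa,CRb)$-smooth, $f$ is $CR$-nonconvex, and $f(0)-\inf f\le CK$.*

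*Proof.* View the first part of $T_i$ as a function of $\gamma$ and $v=\Pi_{\bar r}(x)$. It is convex and $O(b+p^2/b)=O(a)$-smooth. Its derivative is $O(b)$ in $\gamma$ and $O(p)$ in $v$. Composition with the tame map $\gamma$ and with $\Pi_{\bar r}$ adds curvature of size $O(b+p/\bar r)$. The second part is $O(b)$-smooth. So $T_i$ is $(Ca,Cb)$-smooth.

In the same way, each weighted lock is $(Ca,Ca/\bar r)$-smooth, and $a/\bar r\le1$.

Let $\overline T$ be the mean of $T_i$ over holders. By (7.1) and the bounded derivatives of $H$,
$$|\overline T|,\ |\partial_\gamma\overline T|,\ |\partial^2_\gamma\overline T|\le C\|v\|,\qquad\|\nabla_v\overline T\|,\ \|\partial_\gamma\nabla_v\overline T\|,\ \|\nabla_v^2\overline T\|\le C.$$
For $\|x\|\ge5$, we have $\gamma=0$ and $\overline T\ge0$. Hence, in the original variables,
$$\overline T\text{ is tame},\qquad\overline T\ge-C,\qquad|\partial\overline T/\partial\xi_k|\le C\chi'(\xi_k), \tag{7.3}$$
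with constants independent of $A$.

All remaining terms are $O(R)$-smooth. Each variable occurs in at most two stages, so the curvature bounds do not grow with $K$. The average contribution of a stage is at least $-C$ everywhere and at most $0$ at the origin. ∎

**Lemma 7.3.** *If $\|\nabla f\|\le\varepsilon_0:=c/R$ at a point, then $\xi_{K+1}\ge1$ there.*

*Proof.* Otherwise there is a stage $k$ with $\xi_k\ge1$ and $\xi_{k+1}<1$. We examine its variables in turn.

*The gate.* Let $F_0=-\frac an\sum_i\partial_\xi\Lambda_i\ge0$ be the force of this stage's locks. Let $F=-\partial f/\partial\xi_{k+1}$ be the total force on the gate. For large $A$, (7.3) gives $F_0\le F\le\bar r-3$.

Write $w=w_{k+1}$. Its small gradient implies $\|w\|<\bar r$, so clipping is inactive and
$$\Big\|(\|w\|-2)_+\frac w{\|w\|}-Fe_{k+1}\Big\|\le\varepsilon_0 .$$
If $F\ge2\varepsilon_0$, then $\|w\|>2$ and $w$ is within $30^\circ$ of $e_{k+1}$. This contradicts $\xi_{k+1}<1$. So $F_0<2\varepsilon_0$.

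By (7.2), $\|\nabla_{(t,z)}\Phi\|\le21\varepsilon_0$. Lemma 6.2 then gives $\|\nabla_y\Phi\|\le C$.

*The variable $x$.* The relay term has $x$-gradient of norm at most $6A$. By (7.3), the radial penalty forces $\|x\|<3$. There $\gamma=1$, and (7.1) gives $\|\nabla_x\overline T+\theta\|\le C/A$. It follows that $\|x\|<2$ and $\|x-\theta\|\le C/A$.

*The variable $y$.* Its gradient gives $\|y-D\Pi_3(y)^\top Vx\|\le C/A$. The constants in these two steps do not depend on $A$. For large $A$, we conclude that $\|y\|<2$ and $\|y-V\theta\|\le\frac14$.

*The locks.* Lemma 6.2 provides $y'$ with $\|y'-V\theta\|\le\frac12$ and $\|z_R-\phi(my')\|\le\frac1{10}$. By Fact 7.1, $y'\in Y_i$ for at least $p^2/64$ holders. Each of them has $\lambda_i\ge0.3$. By (7.2),
$$F_0\ge\frac an\cdot\frac{p^2}{640}=\frac1{640}.$$
For small $c$, this contradicts $F_0<2\varepsilon_0$. ∎

### 7.3 One Stage per Pass

**Lemma 7.4.** *For some $D=\mathrm{poly}(n,K,Q)$, the output of any $K$-pass method has $\xi_{K+1}\le\frac12$ with probability at least $0.9$.*

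*Proof.* Fix the method's random bits, including any random orders. Let $\bar Q=nKQ$. Define a *reference run* in which the answers in pass $k$ omit:

- the token terms and the terms $-A^3\chi(\xi_j)$ of stages $j>k$;
- the locks of stages $j\ge k$.

At a query to component $i$ in pass $k$, the omitted terms and their gradients vanish under the following conditions. The last two concern holders only.

1. $|\xi_j|\le\frac12$ for all $j>k$.
2. $|\langle\tau_i,\Pi_{\bar r}(x)\rangle|\le\frac14$ in all stages $j>k$.
3. $\langle\Pi_{\bar r}(z_R),\phi(my')\rangle<0.4$ for all $y'\in Y_i$, in all stages $j\ge k$.

We bound the failure probabilities in the reference run. Through pass $k$, that run is independent of $e_j$ and of stage $j$'s isometry $J$, for every $j>k$. By Chebyshev's inequality, each instance of condition 1 or 2 fails with probability at most $\mathrm{poly}(n)/D$.

**A query addresses few points of the coil.** Fix $z\in B_{2\bar r}$. By a fixed rule, choose a maximal $\frac1{8n}$-separated subset $y_1,\dots,y_h$ of
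$$\{y'\in B_2:\langle z,\phi(my')\rangle\ge0.4\}.$$
By (6.1), distinct vectors $\phi(my_l)$ have inner product at most $2\nu$. Thus $0.4h\le2\bar r\sqrt{h+2\nu h^2}$, which gives $h\le50\bar r^2$. If condition 3 fails, one of these points has $\langle V\psi_i,y_l\rangle\ge\frac1{8n}$.

**These points miss the probe.** Fix a stage $j\ge k$ and a holder $i$. Condition on all secrets except that stage's $J$ and $V$. Let $\mathcal K$ be the span of the vectors $\Pi_3(x)$ and $V^\top\Pi_3(y)$ from relay queries preceding the visit to $i$ in pass $k$.

Up to that visit, the reference run depends on $J$ only through tokens other than $\tau_i$. This is where we use the absence of replacement. Given those tokens and $V$, the vector $\psi_i$ is spherically symmetric in their orthogonal complement. Hence
$$\mathbb E\|P_{\mathcal K}\psi_i\|^2\le\frac{2\bar Q}{D-n}.$$

During the visit, the reference answers do not use $V$. Apply Fact 2.2, now conditioning on $J$. For each point $y_l$ attached to a query in that visit,
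$$\mathbb E\langle V\psi_i,y_l\rangle^2\le\frac{16\bar Q}{D-n}+\frac8{D-2\bar Q}.$$

Markov's inequality and a union bound show that all three conditions always hold, except with probability $\mathrm{poly}(n,K,Q)/D$. When they hold, the actual and reference runs coincide, by induction on the queries. Finally, the reference output is independent of $e_{K+1}$, so one more application of Chebyshev's inequality finishes the proof. ∎

> **Theorem 2.** Let $n\ge8$, $0<\sigma\le\ell\le L$, and
> $$1\le K\le\frac{c\,\min\{\sigma,\sigma_1\}\,\Delta}{\varepsilon^2\log^3n}.$$
> Every $K$-pass shuffled method with $Q$ queries per visit fails with probability at least $0.9$ on some instance of (1.1) of dimension $\mathrm{poly}(n,K,Q)$.

*Proof.* Put $\sigma_*=\min\{\sigma,\sigma_1\}$, $b=\min\{\ell/\sigma_*,n^{1/3}\}$ and $a=\sqrt{n/b}$. Then $1\le b\le a$, $b\sigma_*\le\ell$ and $a\sigma_*\le L$.

Rescale with $\lambda=\sigma_*/(CR)$. By Lemma 7.2, the curvature assumptions hold, and the gap is $O(KR^3\varepsilon^2/\sigma_*)\le\Delta$. Lemmas 7.3 and 7.4 give the failure probability on the random instance, and hence on some fixed instance. ∎

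## 8 Lower Bound Below the First Threshold

Here the order of visits is unrestricted. We use a chain with weak nonconvex gates, in the spirit of [5, 20], and split each link among all $n$ components.

### 8.1 The Instance

Fix integers $K,N\ge1$ and reals $1\le b\le a$, now with $ab=n$. Put $T=(2K+3)N$ and $X_j=\mathbb R^{Dn^j}$. View a vector $x_{j+1}\in X_{j+1}$ as $n$ blocks $x_{j+1}^{(i)}\in X_j$.

Let $U_{j,i}$ be independent Haar orthogonal matrices on $X_j$. They define isometries
$$U_jx=n^{-1/2}(U_{j,1}x,\dots,U_{j,n}x).$$
Fix a unit vector $\theta_0\in X_0$ and set $\theta_{j+1}=U_j\theta_j$.

The variable is $x=(x_1,\dots,x_{T-1})$ with $x_j\in X_j$, and we put $x_0=0$ and $x_T=0$. For $k\le K+1$, define the orthonormal vectors
$$\bar\theta_k=N^{-1/2}\sum_{(2k-1)N<j\le2kN}\theta_j .$$
With $\bar r=\sqrt{K+1}+1$, let
$$f(x)=\frac{N^2}2\sum_{j=0}^{T-1}\|x_{j+1}-U_jx_j\|^2+\frac12\|x\|^2-\sum_{k=1}^{K+1}\Psi_k\big(\langle\bar\theta_k,\Pi_{\bar r}(x)\rangle\big).$$
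Here $\Psi_1(v)=v$, and $\Psi_k(v)=\int_0^v\chi(2w/c_1)\,dw$ for $k\ge2$. The absolute constant $c_1\le1$ is chosen below.

To obtain $f_i$, replace each $\|x_{j+1}-U_jx_j\|^2$ by
$$a\Big\|x_{j+1}^{(i)}-\frac{\sqrt n}aU_{j,i}x_j\Big\|^2+\Big(1-\frac an\Big)\|x_{j+1}\|^2-(b-1)\|x_j\|^2 .$$
Expanding the square shows that the $f_i$ average to $f$.

The sum of the gates $\Psi_k$ is $O(1)$-smooth. Therefore each $f_i$ is $(CaN^2,(b-1)N^2+C)$-smooth, $f$ is $C$-nonconvex, and $f(0)-\inf f\le(K+1)/2$.

**Lemma 8.1.** *For a suitable $c_1$, every point with $\|\nabla f(x)\|\le c_1/2$ has $\langle\bar\theta_{K+1},\Pi_{\bar r}(x)\rangle\ge c_1/2$.*

*Proof.* Let $\mathbf A\succeq I$ be the Hessian of the quadratic part. The gates have total gradient norm at most $\sqrt{K+1}$. So $\|x\|<\bar r$, and
$$x=\mathbf A^{-1}\Big(\sum_k\Psi_k'\,\bar\theta_k+\nabla f(x)\Big).$$
The span of the $\theta_j$ is invariant under $\mathbf A$. On it, $\mathbf A$ is $I$ plus $N^2$ times the Dirichlet Laplacian of a path. For $j\le j'$, the inverse has entry
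$$\frac{\sinh(\omega j)\sinh(\omega(T-j'))}{N^2\sinh\omega\,\sinh(\omega T)},\qquad\cosh\omega=1+\frac1{2N^2}.$$
These entries are positive. Since $\omega=\Theta(1/N)$, they are $\Omega(1/N)$ when $N\le j\le j'\le T-N$ and $j'-j\le3N$.

Hence $\langle\bar\theta_{k+1},\mathbf A^{-1}\bar\theta_k\rangle\ge c_1$ for an absolute constant $c_1$. If $\Psi_k'=1$ at $x$, then $\langle\bar\theta_{k+1},x\rangle\ge c_1/2$, and so $\Psi'_{k+1}=1$. Induct from $k=1$. ∎

### 8.2 Progress per Visit

**Lemma 8.2.** *Let $n\ge8$ and $N\ge C\log(K+1)$. For sufficiently large $D$, any method making at most $K\lfloor nN/20\rfloor$ visits outputs a point with $\langle\bar\theta_{K+1},\Pi_{\bar r}(x)\rangle\le c_1/4$, with probability at least $0.9$.*

*Proof.* Pad the run and split it into $K$ epochs of $\lfloor nN/20\rfloor$ visits. Count the output as a query in the last visit. In a reference run, omit the gates $\Psi_l$ with $l>k$ during epoch $k$.

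After $t$ visits, collect the vectors $x_j$ and $U_{j,i}^\top x^{(i)}_{j+1}$ over all queries $(i,x)$ so far. Let $\mathcal W_j(t)\subseteq X_j$ be spanned by their projections onto the $n$ blocks of $X_j$. Put
$$q_j(t)=\|P_{\mathcal W_j(t)}\theta_j\|^2 .$$
This is nondecreasing in $t$, and $q_j(0)=0$. Let $t_i$ be the last visit to $i$ up to time $t$, or $0$ if there is none.

Suppose $t$ is in epoch $k$ or earlier, and $j\ge2kN$. Condition on all matrices except $U_{j,i}$. The run has accessed $U_{j,i}$ only through products, and the subspace $\mathcal K$ of Fact 2.2 lies in $\mathcal W_j(t_i)$.

Fix $\zeta\in(0,1)$. By Fact 2.2, the projection of $U_{j,i}\theta_j$ onto block $i$ of $\mathcal W_{j+1}(t)$ has norm at most $\sqrt{q_j(t_i)}+\zeta$, with probability tending to $1$ as $D\to\infty$. So with probability at least $0.9$, for all such $j$ and $t$,
$$q_{j+1}(t)\le\frac1n\sum_iq_j(t_i)+3\zeta. \tag{8.1}$$

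We claim that at the end of epoch $k$,
$$q_j\le\gamma_k:=k(2^{-N}+3T\zeta)\qquad\text{for all }j\ge(2k+1)N. \tag{8.2}$$
This is trivial for $k=0$. Suppose it holds at the end $t_0$ of epoch $k-1$. The positive times $t_i$ are distinct, so (8.1) and induction on $h$ give
$$q_{2kN+h}(t)\le\gamma_{k-1}+3h\zeta+\mathbf 1[t>t_0]\binom{t-t_0+h-1}hn^{-h}.$$
At $h=N$, the last term is at most $(e/20+e/n)^N\le2^{-N}$. At later levels, use $q_{j+1}(t)\le q_j(t)+3\zeta$. This proves (8.2).

Every omitted gate therefore has argument at most $2\bar r\sqrt{\gamma_K}$ in absolute value. For small $\zeta$, the assumption on $N$ makes this at most $c_1/4$. The two runs then coincide, and the bound also covers the output. ∎

> **Theorem 3.** Let $n\ge8$, $0<\sigma\le\ell\le L$, $\sigma\le\sigma_0$ and $\varepsilon^2\le c\sigma\Delta$. For every finite $Q$, solving (1.1) in all dimensions requires
> $$\Omega\Big(\frac{n\sqrt{\sigma(\sigma_0+L/n)}\;\Delta}{\varepsilon^2\log(\sigma\Delta/\varepsilon^2)}\Big)$$
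> visits, even if components may be revisited at any time.

*Proof.* Put $\lambda_0=\sigma_0+L/n$. Take $(a,b)=(L/\sigma_0,\ell/\sigma_0)$ if $\ell\ge L/n$, and $(a,b)=(n,1)$ otherwise. In both cases, $a\lambda_0\le2L$ and $(b-1)\lambda_0\le2\ell$.

Let
$$N=\big\lceil\sqrt{\lambda_0/\sigma}+C\log(\sigma\Delta/\varepsilon^2)\big\rceil,$$
and rescale with $\lambda=c\lambda_0/N^2\le c\sigma$ and $\varepsilon_0=c_1/2$. The curvature assumptions hold. The gap allows $K=\lfloor c\lambda\Delta/\varepsilon^2\rfloor$, which is at least $1$ when $\sigma\Delta/\varepsilon^2$ exceeds a sufficiently large constant. Lemmas 8.1 and 8.2 give a lower bound of $\Omega(nKN)$ visits. ∎

## 9 Proof of the Main Theorem

If $\sigma>\sigma_0$, then $\sigma^2>L\ell/n\ge L\sigma/n$, so $\sigma>L/n$. Theorem 1(c) therefore gives the upper bound for $\sigma<\sigma_1$. In that range, Theorem 1(b) gives the same bound when $\ell=O(\sigma+L/n)$. Theorem 1(a) covers $\sigma\ge\sigma_1$.

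Theorem 2 gives the lower bound for $\sigma>\sigma_0$, and Theorem 3 gives it for $\sigma\le\sigma_0$. At least one pass is necessary, because the two one-dimensional instances $f_i(x)=\frac\sigma2(x\pm\sqrt{2\Delta/\sigma})^2$ have disjoint sets of $\varepsilon$-stationary points. ∎
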